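# Lower Bounds for the Packing Stage of Maximum k-Splittable s,t-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-splittable flow (MkSF) problem asks for a largest $s,t$-flow on at most $k$ paths. Koch, Skutella, and Spenke showed that $O(\varepsilon^{-2}\log(1/\varepsilon))$ different path flow values suffice for a $(1-\varepsilon)$-approximate solution. They also gave an exact algorithm for constant $k$ and an approximation scheme, both on graphs of bounded treewidth. We study how far these results can be improved.

(i) The worst-case number of different values needed is
$$\frac1{2\varepsilon}\Big(\ln\frac1{2\varepsilon}+\frac12+o(1)\Big).$$
Both the lower and the upper bound are unconditional.

(ii) For constant $k\ge3$ and bounded treewidth, $O(m^{k-1}\log^2m)$ arithmetic operations suffice on graphs with $m$ edges. Any smaller exponent, even on planar graphs of treewidth three, would give an exponential speedup for satisfiability of arbitrary Boolean formulas. On these graphs the problem is W[SAT]-hard with parameter $k$.

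(iii) By (i), the approximation scheme can be run in time $(m/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. An exponent $O(\varepsilon^{-\beta})$ with $\beta<1$ is impossible, unless 3-SAT with $n$ clauses can be solved in time $2^{n^{1-\Omega(1)}}$.

## 1 Introduction

When each route in a network needs its own vehicle or connection, only a limited number of routes can be operated. A planner must then choose both the routes and the amounts they carry. Koch, Skutella, and Spenke [11] proposed to fix the amounts first (*packing*) and to look for paths afterwards (*routing*). On graphs of bounded treewidth, routing is easy as long as few different amounts occur. The cost of the method therefore depends on how many different amounts are needed and how hard it is to find the right ones. This paper treats these two questions.

**Problem Description.** We are given a connected directed or undirected graph with $m$ edges, capacities $u_e\ge0$, terminals $s,t$, and an integer $k$. A *$k$-splittable flow* consists of at most $k$ simple $s,t$-paths with nonnegative flow values. Paths may coincide. On every edge $e$, the values of all paths using it, in either direction, sum to at most $u_e$. The MkSF problem is to maximize the total value, and we write $OPT$ for the maximum. A vector $(f_1,\dots,f_k)\ge0$ is *routable* if it is the vector of path values of such a flow.

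Let $D(\varepsilon)$ be the least $d$ such that every instance, for every $k$, has a $k$-splittable flow of value at least $(1-\varepsilon)OPT$ with at most $d$ different positive path values.

**Results from the Literature.** Baier, Köhler, and Skutella [3] introduced the problem and showed that a single path value achieves half of the optimum. Koch and Spenke [12] proved NP-hardness for every constant $k\ge2$ in directed and undirected graphs.

The closest work to ours is [11]. Its packing lemma gives $D(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$. For constant $k$, it lists $O(m^k)$ candidate vectors and tests each in linear time on graphs of bounded treewidth, for a total of $O(m^{k+1})$. For arbitrary $k$, its approximation scheme on these graphs takes time $(m/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. We know of no published improvement of these three bounds and of no matching lower bounds.

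Bang-Jensen, Bessy, and Picasarri-Arrieta [4] study flows on few paths in general and in acyclic networks. In acyclic networks, already the disjoint paths problem is W[1]-hard, as shown by Slivkins [14]. This source of hardness disappears with bounded treewidth, where $k$ given values can be routed in linear time for each fixed $k$. Hardness results for multicommodity problems under width parameters appear in [7, 9].

Our running time bound for constant $k$ uses the familiar splitting of variables into groups; see Pătraşcu and Williams [13]. Abboud et al. [1] showed how to base such bounds on formulas much more general than CNFs. Bartlmae [5] uses a weakened Exponential Time Hypothesis in view of recently announced satisfiability algorithms. For the same reason, we assume neither that hypothesis nor its strong version. We state explicitly which satisfiability algorithm each improvement would yield.

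**Our Contribution.** In Section 2 we determine $D(\varepsilon)$, including the leading constant and the second-order term. The lower bound holds on parallel edges. Both bounds come from putting a price on each path: giving up a path of small value pays for splitting a path of large value. The upper bound combines this with two standard tools, randomly shifted rounding and basic solutions of linear programs.

In Section 3 we turn to running times on graphs of bounded treewidth. We show that a planar network of treewidth three can evaluate an arbitrary monotone formula on the values of $k-1$ of its paths. This gives the conditional lower bound $k-1$ on the exponent, which we match by an algorithm. A second construction gives the conditional lower bound for approximation schemes.

## 2 The Packing Stage

As in [11], we work with $k$ bins of positive capacities $x_1,\dots,x_k$ and total capacity $X$. We may pack at most $k$ items, whose sizes we choose. The *slack* is the unused capacity.

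The number $D(\varepsilon)$ is the least number of item sizes that always allows slack at most $\varepsilon X$. Indeed, the paths of an optimal flow can be treated as bins, and each item can be sent along the path of its bin. Conversely, $k$ bins can be represented by $k$ parallel edges.

Throughout this section, $z_+=\max\{z,0\}$ and
$$\delta=2\varepsilon<1,\qquad L=\ln(1/\delta),\qquad \Phi=\Phi(\varepsilon)=\frac{L+1/2}{\delta}.$$

**Theorem 1.** *As $\varepsilon\to0$, we have $(1-2\varepsilon)\Phi-1\le D(\varepsilon)\le\Phi+O(\sqrt\Phi)$.*

Both error terms are $o(1/\varepsilon)$.

### 2.1 The Lower Bound

**Lemma 1.** *If $d$ sizes allow slack at most $\varepsilon X$ for all collections of bins, then $d+1\ge(1-\delta)\Phi$.*

*Proof.* On the interval $[1,2/\delta]$ define
$$R(x)=\min\{\delta x,1\},\qquad \nu(x)=\delta^2/R(x)^2 .$$
Integrating over this interval gives
$$\int x\,\nu(x)\,dx=L+\tfrac32,\qquad \int R(x)\,\nu(x)\,dx=\delta(L+1). \tag{1}$$
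Let $Z=\int\nu$, and choose capacities $x_i$ by $\int_1^{x_i}\nu=iZ/k$ for $i=1,\dots,k$. Every function $g$ of total variation at most $V$ satisfies
$$\Big|\frac Zk\sum_i g(x_i)-\int g\,\nu\Big|\le \frac{VZ}k. \tag{2}$$

Take a packing with slack at most $\varepsilon X$ and a set $Y$ of at most $d$ sizes. Let $y(x)$ be the largest element of $Y\cup\{1\}$ not exceeding $x$, and put $g(x)=\min\{1,x-y(x)\}$. The total variation of $g$ is at most $2(d+1)$.

Suppose bin $i$ contains $n_i$ items and has slack $r_i$. Then
$$r_i+n_i-1\ge g(x_i).$$
For $n_i=0$, the left side is $x_i-1\ge x_i-y(x_i)$. For $n_i=1$, the item has size at most $y(x_i)$. For $n_i\ge2$, the left side is at least $1$. Since $\sum_i(n_i-1)\le0$, summation yields
$$\varepsilon X\ge\sum_i g(x_i). \tag{3}$$

The function $y(\cdot)$ is constant on each of at most $d+1$ intervals. Consider one of them, with left endpoint $y$. Because $R\le1$ and $R(x)\le R(y)+\delta(x-y)$, on this interval we have
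$$R(x)-g(x)\le\big(R(y)-(1-\delta)(x-y)\big)_+ .$$
As $\nu$ is nonincreasing, the interval contributes at most
$$\frac{\nu(y)R(y)^2}{2(1-\delta)}=\frac{\delta^2}{2(1-\delta)}$$
to $\int(R-g)\nu$. Now multiply (3) by $Z/k$, apply (1) and (2), and let $k\to\infty$. The errors in (2) vanish uniformly in $Y$, so
$$\frac\delta2\Big(L+\frac32\Big)\ \ge\ \delta(L+1)-\frac{(d+1)\delta^2}{2(1-\delta)} .$$
This rearranges to the claim. ∎

### 2.2 A Matching Packing

**Lemma 2.** *Let $A$ be an integer with $5\le A\le1/\delta$. Any $k$ bins admit a packing of at most $k$ items with at most $\Phi+3A$ sizes and slack at most $\varepsilon(1+12/A)X$.*

*Proof.* We describe a random grid of sizes, adapt it to the bins, and then remove the randomness.

*Step I: A random grid.* Define the nonincreasing function
$$\sigma(x)=\begin{cases}1/(\delta x)&\text{for }1\le x\le1/\delta,\\ (2-\delta x)_+&\text{for }x\ge1/\delta,\end{cases}$$
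and let $\Gamma(x)=\int_1^x\sigma$. Then $\Gamma(2/\delta)=\Phi$. For a shift $\theta\in[0,1)$, put
$$Y_\theta=\{1\}\cup\{y\in[1,2/\delta]:\Gamma(y)-\theta\in\mathbb Z\}.$$
For $x\ge1$, let $\rho_\theta(x)=x-\max(Y_\theta\cap[1,x])$ be the rounding error. We have
$$\rho_\theta(x)\le\delta x\le 1\qquad\text{for }1\le x\le1/\delta, \tag{4}$$
since either $[x-\delta x,x]$ contains $1$, or $\Gamma$ grows by at least $1$ on it.

A bin with error at most $1$ will receive one item. Any other bin will receive up to $w(x)=\max\{1,\varepsilon x\}$ additional items. We record the allowance for additional items and the slack of a single item as
$$\big(a_\theta(x),r_\theta(x)\big)=\begin{cases}(0,\rho_\theta(x))&\text{if }\rho_\theta(x)\le1,\\ (w(x),0)&\text{otherwise.}\end{cases}$$
For uniformly random $\theta$ and all $x\ge1$, we claim that
$$r_\theta(x)\le\delta x\qquad\text{and}\qquad \mathbb E[a_\theta(x)+r_\theta(x)]\le\varepsilon x. \tag{5}$$
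The first inequality follows from (4) and $r_\theta\le1$. For $x>1/\varepsilon$, the second holds for each $\theta$ separately. For $x\le1/\varepsilon$, we have $a_\theta+r_\theta=\min\{1,\rho_\theta\}$. Monotonicity of $\sigma$ gives $\Pr[\rho_\theta(x)>z]\le(1-z\sigma(x))_+$. Integrating over $z\in[0,1]$ gives $1/(2\sigma(x))$ if $x\le1/\delta$, and $1-\sigma(x)/2$ otherwise. Both expressions equal $\varepsilon x$.

Let $p(x)=\Pr[\rho_\theta(x)>1]$, with $p(x)=0$ for $x<1$. This function vanishes for $x\le1/\delta$ and equals $(1-\Gamma(x)+\Gamma(x-1))_+$ for $x>2$. It is thus continuous, and equal to $1$ for large $x$.

*Step II: Groups of small total capacity.* Lay out the bins in sorted order as consecutive half-open segments of $(0,X]$. Mark the capacities of the bins containing the points $jX/A$ for $j=1,\dots,A-1$. Fill every bin of marked capacity exactly, with one item. Let $B$ be the set of other bins; we may assume $B\neq\emptyset$.

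The marked capacities divide $(0,\infty)$ into open intervals $I_1,\dots,I_\ell$ with $\ell\le A$. The bins with capacities in any one $I_j$ have total capacity at most $X/A$.

*Step III: The price of an item.* For $\lambda>0$, let
$$K(\lambda)=\sum_{i\in B}p(x_i/\lambda)\,w(x_i/\lambda).$$
This continuous function tends to infinity as $\lambda\to0$ and vanishes for large $\lambda$. Let $\lambda^*>0$ be the infimum of all $\lambda$ with $K(\lambda)\le|\{i\in B:x_i\le\lambda\}|$. Rescale the capacities, together with the intervals $I_j$, so that $\lambda^*=1$, and write $K=K(1)$. Taking limits from both sides gives
$$|\{i\in B:x_i<1\}|\ \le\ K\ \le\ |\{i\in B:x_i\le1\}|.$$
Leave the $\lfloor K\rfloor$ smallest bins of $B$ empty. This saves $\lfloor K\rfloor$ items and causes slack at most $K$. The remaining bins of $B$ form a set $B'$. They have capacity at least $1$, and $K=\sum_{i\in B'}\mathbb E\,a_\theta(x_i)$.

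*Step IV: Choosing shifts.* We choose one shift $\theta_j$ for each interval $I_j$. Write $a_i,r_i,\rho_i$ for the resulting quantities of bin $i\in B'$. We will ensure that
$$\sum_{i\in B'}a_i\le K,\qquad \sum_{i\in B'}r_i\le\sum_{i\in B'}\mathbb E\,r_\theta(x_i)+\frac{\delta X}A. \tag{6}$$
For each $j$, sum the vectors $(a_\theta(x_i),r_\theta(x_i))$ over the bins of $B'$ with $x_i\in I_j$. The expectation of this bounded random vector is a convex combination of its values at finitely many shifts.

Consider the linear program that chooses, for each $j$, a convex combination of these values. It minimizes the total second coordinate subject to the total first coordinate being at most $K$. The expectations give a feasible solution. Apart from nonnegativity there are $\ell+1$ constraints, so an optimal basic solution has at most $\ell+1$ positive variables.

Hence every interval uses a single shift, except possibly one that uses two. There we take the shift with the smaller first coordinate. By (5) and Step II, the second coordinate for this interval is at most $\delta X/A$. This proves (6).

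*Step V: Packing.* Let $c=4/(\delta A)$. The available sizes are:

- the marked capacities and the number $1$;
- the points of $Y_{\theta_j}\cap I_j$, for $j=1,\dots,\ell$;
- the *coarse* sizes $c,2c,\dots,Ac$.

The number of grid points other than $1$ in $I_j$ exceeds the growth of $\Gamma$ on $I_j\cap[1,2/\delta]$ by at most one. So there are at most $\Phi+3A$ sizes in total.

For every real $x\ge1$ in $I_j$, an available size lies in $[x-\rho_{\theta_j}(x),x]$. Indeed, either the grid point $x-\rho_{\theta_j}(x)$ belongs to $I_j$, or we can use the left endpoint of $I_j$. Thus a bin with $\rho_i\le1$ can receive a single item that leaves slack at most $r_i$.

Now let $\rho_i>1$. Then $x_i>1/\delta$ by (4). Write $x_i=qc+z$ with an integer $q\ge0$ and $1\le z<1+c$. The amount $qc$ can be packed exactly with
$$\lceil q/A\rceil\le\lceil\varepsilon x_i/2\rceil\le w(x_i)=a_i$$
coarse items. Moreover, $\delta z\le\delta+4/A\le5/A\le1$. If $z$ is marked, it is an available size, and otherwise (4) applies to it. In both cases one more item leaves slack at most $\delta z\le5/A\le5\delta x_i/A$.

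The number of additional items is an integer, so by (6) it is at most $\lfloor K\rfloor$. We therefore use at most $k$ items. By (5) and (6), the total slack is at most
$$K+\sum_{i\in B'}\mathbb E\,r_\theta(x_i)+\frac{6\delta X}A\ \le\ \varepsilon X+\frac{12\varepsilon X}A. \qquad ∎$$

*Proof of Theorem 1.* Lemma 1 is the lower bound. For the upper bound, let $A=\lceil\sqrt{\Phi(\varepsilon)}\rceil$ and $\varepsilon'=\varepsilon/(1+12/A)$. For small $\varepsilon$ we have $5\le A\le1/(2\varepsilon')$. Apply Lemma 2 with $\varepsilon'$, and use $\Phi(\varepsilon')=(1+O(1/A))\Phi(\varepsilon)$. ∎

**Corollary 1.** *On graphs of bounded treewidth, a $(1-\varepsilon)$-approximate solution to MkSF can be found in time $(m/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$, up to a fixed polynomial factor in the input length.*

*Proof.* By flow decomposition we may assume $k\le m$. Given a bound $d$ on the number of different values, the scheme of [11, Corollary 1 and Section 3.2] enumerates $(k/\varepsilon)^{O(d)}$ choices of rounded values and multiplicities. It tests each by a dynamic program in time $m^{O(d)}$, and the rounding loses an $O(\varepsilon)$ fraction of the value. Take $d$ from Theorem 1 and rescale $\varepsilon$. ∎

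## 3 Running Times in Graphs of Bounded Treewidth

Call an instance *restricted* if its graph is simple, planar, and of treewidth at most three, and its capacities are integers in $O(k^2m)$. Theorems 2 and 4 hold both for undirected and for acyclic directed restricted instances.

**Theorem 2.** *(i) MkSF on restricted instances is W[SAT]-hard with parameter $k$. In particular, it is W[$i$]-hard for every $i$.*

*(ii) Suppose that, for some constants $k\ge3$ and $0<\eta\le1$, restricted instances can be solved in time $O(m^{k-1-\eta})$. Then satisfiability of $\{\wedge,\vee,\neg\}$-formulas of size $S$ in $n$ variables can be decided in time $2^{(1-\eta/(k-1))n}S^{O(1)}$.*

**Theorem 3.** *For constant $k\ge2$ and bounded treewidth, MkSF can be solved with $O(m^{k-1}\log^2m)$ arithmetic operations and comparisons.*

**Theorem 4.** *Suppose that, for some $0<\beta<1$, MkSF with $k$ part of the input has an approximation scheme on restricted instances with running time $(m/\varepsilon)^{O(\varepsilon^{-\beta})}$. Then 3-SAT with $n$ clauses can be decided in time $2^{O(n^{\beta'})}$ for every $\beta'>\beta$.*

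In the constructions below, an edge $xy$ is oriented from $x$ to $y$ in the directed case. We use parallel edges freely. Subdividing them makes the graphs simple and preserves all other properties.

### 3.1 Evaluating Formulas with Flow Values

A *monotone formula* is built from variables by binary conjunctions and disjunctions.

**Lemma 3.** *Let $\varphi$ be a monotone formula of size $S$ in the variables $1,\dots,N$, where $N\le S$, and let $k\ge3$. In $O(kS)$ steps one can construct a restricted instance with $\Theta(kS)$ edges and a number $F$ such that $OPT\ge F$ if and only if $\varphi$ has a satisfying assignment with at most $k-1$ true variables.*

*Proof.* Put
$$h=k-1,\qquad T=kN,\qquad M=2kN,\qquad F=hM+N.$$
Edges of capacity $T$ are called *thin*. For every subformula $\psi$ we define a network $B(\psi)$ with entry $\alpha$ and exit $\omega$.

If $\psi$ is the variable $a$, then $B(\psi)$ has further nodes $b,p,q$ and the following edges.

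| Edges | Capacity |
|---|---|
| $\alpha p,\ pq,\ q\omega$ | $M$ |
| $p\omega$ | $M-a$ |
| $\alpha b$ | $F-M+a$ |
| $h-1$ parallel edges $b\omega$ | $M$ |
| $bq$ | $T$ |

If $\psi=\psi_1\wedge\psi_2$, connect $B(\psi_1)$ and $B(\psi_2)$ in series.

If $\psi=\psi_1\vee\psi_2$, take nodes $\alpha,p,q,\omega$. Insert $B(\psi_1)$ from $\alpha$ to $p$ and $B(\psi_2)$ from $q$ to $\omega$. Add $h$ parallel edges $pq$ of capacity $M$, and thin edges $\alpha q$ and $p\omega$.

Finally, join $s$ to the entry of $B(\varphi)$ by $h$ edges of capacity $M$ and one thin edge. The exit of $B(\varphi)$ is $t$.

By induction, each $B(\psi)$ is acyclic in the directed case and can be drawn in the plane with $\alpha$ and $\omega$ on the outer face. It also has a tree decomposition of width three with a bag containing $\alpha$ and $\omega$. For a variable, use the bags $\{\alpha,b,p,\omega\}$ and $\{b,p,q,\omega\}$. For a connective, attach the two decompositions to a bag consisting of the at most four terminals involved. So the instance is restricted.

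*The flow values.* Consider a $k$-splittable flow of value exactly $F$. Any $k-1$ of the $k$ edges at $s$ have total capacity less than $F$, so each of them carries exactly one path. The flow therefore has $h$ *heavy* values and one *light* value, of the form
$$M-v_1,\ \dots,\ M-v_h\quad\text{and}\quad N+\sum_iv_i,\qquad\text{where }v_i\ge0,\ \ \sum_iv_i\le hN. \tag{7}$$
Conversely, all values of this form fit on the edges at $s$.

Each heavy value is at least $(k+1)N$, so only the light path fits on a thin edge. The sum of a heavy value and any other value in (7) exceeds $M$. Hence a heavy path *blocks* every edge of capacity at most $M$ that it uses: no other path can use that edge.

Fix values as in (7). Call a variable $a$ true if $a=v_i$ for some $i$. We prove the following by induction.

*Claim. The heavy values alone can always be routed through $B(\psi)$. All $k$ values can be routed through $B(\psi)$ if and only if $\psi$ is true.*

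Let $\psi$ be the variable $a$. One heavy path can take $\alpha,p,q,\omega$ while the others take $\alpha,b,\omega$. This proves the first assertion. If $v_i=a$, send heavy path $i$ along $\alpha,p,\omega$, the light path along $\alpha,b,q,\omega$, and the rest along $\alpha,b,\omega$. The load of $\alpha b$ is $F-M+a$, and all capacities are respected.

Conversely, suppose all $k$ values are routed. Heavy paths avoid $bq$, so each uses $\alpha p$ or one of the $h-1$ edges $b\omega$. All these $h$ edges are thus blocked. Let $i$ be the heavy path on $\alpha p$. All other paths use $\alpha b$, so $F-M+v_i\le F-M+a$, that is, $v_i\le a$. If $v_i<a$, then path $i$ does not fit on $p\omega$, and so it blocks $pq$ and $q\omega$. Then every edge between $\{\alpha,b,q\}$ and $\{p,\omega\}$ is blocked, which leaves no route for the light path. Hence $v_i=a$.

For a conjunction the claim is immediate. For a disjunction, the heavy paths can and must pass through $B(\psi_1)$, the edges $pq$, and $B(\psi_2)$. They block all edges $pq$. The light path therefore either passes through $B(\psi_1)$ and then $p\omega$, or through $\alpha q$ and then $B(\psi_2)$. By induction, the first option is feasible exactly if $\psi_1$ is true, and the second exactly if $\psi_2$ is true. This proves the claim.

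If $OPT\ge F$, scale an optimal flow to value $F$. The claim yields a satisfying assignment with at most $h$ true variables. Conversely, given such an assignment, list its true variables as $v_1,v_2,\dots$ and set the remaining $v_i$ to zero. These numbers satisfy (7), and the claim yields a flow of value $F$. ∎

*Proof of Theorem 2.* Deciding whether a monotone formula can be satisfied with at most $h$ true variables is W[SAT]-complete with parameter $h$ [2]. So (i) follows from Lemma 3.

For (ii), let $h=k-1$ and move all negations of the given formula to its leaves. Split the variables into $h$ groups of size at most $\lceil n/h\rceil$. Introduce a new variable for each assignment to each group. Replace every literal by the disjunction of those new variables of its group that make it true. Finally, for each group, add the disjunction of all its new variables as a further conjunct.

The result is a monotone formula of size $O(S2^{n/h})$. A set of at most $h$ new variables satisfies it exactly if the set contains one assignment per group and these assignments together satisfy the original formula. Lemma 3 gives an instance with $m=O(S2^{n/h})$. The assumed algorithm solves it in time $2^{n(h-\eta)/h}S^{O(1)}$. ∎

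### 3.2 A Matching Algorithm

We start from the candidate vectors of [11], but test all candidates on a line together.

**Lemma 4.** *Let $k$ and the treewidth be constant. Given a line segment in $\mathbb R^k_{\ge0}$, one can find a routable point on it together with its paths, or decide that none exists, with $O(m\log m)$ operations.*

*Proof.* Subdivide parallel edges. By Bodlaender and Hagerup [6], a rooted binary tree decomposition of constant width, size $O(m)$, and depth $O(\log m)$ can be computed in linear time. Add $s$ and $t$ to all bags. Assign each edge to one tree node whose bag contains both its ends, and give undirected edges a reference orientation.

A *label* of an edge $e$ is a vector in $\{-1,0,1\}^k$, or in $\{0,1\}^k$ if $e$ is directed. It is *admissible* for $f$ if the $f_i$ over its nonzero coordinates sum to at most $u_e$. The vector $f$ is routable if and only if there are admissible labels that form a unit $s,t$-flow in each coordinate. For the backward direction, take a path in the support of each flow.

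At a tree node with bag $W$ we store a table of vectors in $\{-1,0,1\}^{W\times\{1,\dots,k\}}$. They describe possible net outflows along the edges assigned to its subtree. To compute the table, choose an entry from each child's table and admissible labels for the node's own edges, and add the net outflows. Keep the sum if it vanishes outside $W$ and all its entries lie in $\{-1,0,1\}$.

Every entry comes from admissible labels satisfying flow conservation outside $W$. No routing is lost, because any subset of the edges of a simple path has net outflows in $\{-1,0,1\}$. Hence the root table decides routability, and paths can be recovered by backtracking. Each table is computed from those of its children in constant time.

As $f$ moves along the segment, the set of admissible labels of an edge changes only $O(1)$ times. Sort the $O(m)$ breakpoints, and visit them and the open intervals between them in order. A change at one edge affects only the $O(\log m)$ tables on one path to the root. ∎

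*Proof of Theorem 3.* Let $U$ consist of $0$ and all capacities. Let $\mathcal H$ be the set of the $O(m)$ hyperplanes $\sum_{i\in I}f_i=u$, where $\emptyset\ne I\subseteq\{1,\dots,k\}$ and $u\in U$. For any fixed $k$ paths, the feasible value vectors form a polytope whose defining hyperplanes lie in $\mathcal H$.

We first decide whether $OPT\ge F$ for a given $F\ge0$. This holds exactly if one of these polytopes meets the hyperplane $\sum_if_i=F$. A vertex of such an intersection is determined by this hyperplane and $k-1$ members of $\mathcal H$, with linearly independent normals. It therefore lies on a line determined by the hyperplane and $k-2$ members of $\mathcal H$. There are $O(m^{k-2})$ such lines. Applying Lemma 4 to their nonnegative parts decides the question with $O(m^{k-1}\log m)$ operations.

Some optimal vector is a vertex of its polytope. Thus $OPT=\mathbf 1^{\mathsf T}Q^{-1}b$ for a nonsingular $Q\in\{0,1\}^{k\times k}$ and some $b\in U^k$. There are constantly many matrices $Q$. For each, separating the last coordinate of $b$ expresses the candidates for $OPT$ as the pairwise sums of two lists, of lengths $O(m^{k-1})$ and $O(m)$.

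Among the pairwise sums of two lists of length at most $n$, the sum of any given rank can be found in time $O(n\log n)$ [10]. Binary search on the rank therefore finds the largest achievable candidate with $O(\log m)$ selections and decisions. ∎

### 3.3 Approximation Schemes

We encode a vertex cover by lowering path values by one unit. Let $\tau(H)$ be the minimum size of a vertex cover of a graph $H$.

**Lemma 5.** *Let $H$ be a graph on $\{1,\dots,r\}$, let $c_i=3r+i$, and let $C=\sum_ic_i\le4r^2$. One can construct in polynomial time a restricted instance with $k=r$ and $OPT=C-\tau(H)$.*

*Proof.* The network is a series of stages. The first consists of $r$ parallel edges with capacities $c_1,\dots,c_r$. For each edge $ij$ of $H$ with $i<j$, there is a stage with entry $\alpha$, exit $\omega$, further nodes $b,p,q$, and the following edges.

| Edges | Capacity |
|---|---|
| one edge $\alpha\omega$ for each $l\ne i,j$ | $c_l$ |
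| two parallel edges $\alpha b$, and $bp,\ pq,\ q\omega$ | $c_j$ |
| $p\omega$ | $c_j-1$ |
| $bq$ | $c_i$ |
| $b\omega$ | $c_i-1$ |

Each stage is planar, is acyclic in the directed case, and has a tree decomposition with bags $\{\alpha,b,\omega\}$ and $\{b,p,q,\omega\}$.

Given a vertex cover $W$, set $f_l=c_l-1$ for $l\in W$ and $f_l=c_l$ otherwise. In the stage of $ij$, each path $l\ne i,j$ uses its own edge, and paths $i$ and $j$ go to $b$. If $j\in W$, path $j$ continues along $b,p,\omega$ and path $i$ along $b,q,\omega$. Otherwise $i\in W$; then path $j$ takes $b,p,q,\omega$ and path $i$ takes $b\omega$. Hence $OPT\ge C-\tau(H)\ge C-r$.

Now take an optimal flow with values $f_1\le\dots\le f_r$. It leaves at most $r$ units of capacity unused in the first stage. So every edge there carries exactly one path, of value greater than $2r$. It follows that $f_l\le c_l$ for all $l$. Since no capacity exceeds $4r$, the paths are edge-disjoint.

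In the stage of $ij$, all $r$ edges leaving $\alpha$ are used, so two paths run from $b$ to $\omega$. If one of them uses $b\omega$, their values are at most $c_i-1$ and $c_j$. Otherwise edge-disjointness forces the routes $b,q,\omega$ and $b,p,\omega$, and their values are at most $c_i$ and $c_j-1$.

Thus some permutation of $f$ is bounded coordinatewise by the vector $c$ with its $i$-th or $j$-th entry lowered by one. That vector is nondecreasing, so it also bounds the sorted vector $f$. Consequently $\{l:f_l\le c_l-1\}$ is a vertex cover, and $OPT\le C-\tau(H)$. ∎

*Proof of Theorem 4.* We use the quasi-linear PCP theorem of Dinur [8], which builds on work of Ben-Sasson and Sudan. It gives a constant $\gamma>0$ and a polynomial time reduction from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n'\le n(\log n)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma n'$ of the new clauses.

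Let $H$ have a vertex for each literal occurrence in the new formula, so that $r\le3n'$. Join two occurrences if they lie in the same clause or are complementary. Then $r-\tau(H)$ is the maximum number of simultaneously satisfiable clauses. The instance of Lemma 5 has $OPT=C-r+n'$ in the satisfiable case, and $OPT\le C-r+(1-\gamma)n'$ otherwise.

Take $\varepsilon=\gamma/(37n')$. Since $C\le36n'^2$, we have $\varepsilon\,OPT<\gamma n'$. A $(1-\varepsilon)$-approximation therefore distinguishes the two cases. The assumed scheme computes it in time $2^{O(n'^{\beta}\log n')}$, which is $2^{O(n^{\beta'})}$ for every $\beta'>\beta$. ∎
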